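# How Far Adjusting Priors Can Go: Sharp Lower Bounds for Permuted-Pixel Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Amit and Meir learn a PAC-Bayes prior from tasks that differ by a limited number of random pixel swaps. We determine how much any meta-learner can gain in this environment. Let $\gamma_n$ be the fraction of the entropy of a new task's permutation that remains once the permutations of $n$ training tasks are known. We prove that for every data set and all sample sizes, at least a fraction $\gamma_n$ of the cost of adapting to the new task also remains, up to an error term that is negligible compared with the entropy of a uniform permutation. The constant is attained, and it also gives the minimax classification error. The proof rests on a sharp inequality for the entropy of a product of random permutations. A second inequality gives a non-asymptotic bound for arbitrarily many training tasks.

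## 1 Introduction

A learned prior is useful to the extent that earlier tasks carry information about the next one. A generalization bound describes what a particular method is sure to extract, and leaves open how much there is to extract. Amit & Meir (2018), building on Pentina & Lampert (2014), learn a prior by minimizing a PAC-Bayes bound. In their *permuted pixels* experiment, each task applies $s$ random swaps to the $d$ pixels of a fixed data set. They find that tighter objectives give better priors, and that more swaps call for more training tasks. We ask how far any further improvement can go.

To see the difficulty, suppose first that a sample determines the permutation of its task. The cost of a new task is then an entropy, of which $n$ training tasks leave some fraction $\gamma_n$. In general a sample reveals only part of the permutation, and which part depends on the data set in an arbitrary way. A favorable data set might reveal just what the tasks have in common, so that transfer removes almost the whole cost. We show that no such data set exists.

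Our contributions are as follows. *(i)* A lower bound on the cost of a new task that holds for every meta-learner and every data set, with the optimal constant for each number of tasks and swaps. *(ii)* Two entropy inequalities on the symmetric group, from which the bound follows. *(iii)* Matching examples, including the exact asymptotic minimax transfer error.

**Related Work.** The upper bounds of Amit and Meir have been sharpened repeatedly, for example by Riou et al. (2023) and Zakerinia & Lampert (2025). Lower bounds such as those of Lucas et al. (2021) and Aliakbarpour et al. (2024) concern worst-case task distributions, whereas ours applies to each data set. Measuring transfer by information goes back to Baxter (1997).

Berestycki & Durrett (2006) found the distance travelled by $s\approx cd/2$ random swaps. Modified logarithmic Sobolev inequalities (Gao & Quastel, 2003; Goel, 2004) show that, in continuous time, these swaps shrink relative entropy by a factor of about $e^{-c/2}$. We obtain the optimal factor, which is $1-c/2$ for $c\le1$, at an additive cost of $2\log d$. Bristiel & Caputo (2024) proved that point masses are extremal when a uniformly chosen block is reshuffled. Our main inequality makes point masses asymptotically extremal for every noise law placed in a random position. Its counterpart for sets, the growth of $AgB$, is studied for finite simple groups by Gill et al. (2024). We know of no earlier result with the sharp exponent.

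## 2 Preliminaries: The Permuted-Pixels Environment

Let $\mathfrak S_d$ be the group of permutations of $[d]$, with $d\ge3$. Write $\mathrm{cyc}(\pi)$ and $\mathrm{fix}(\pi)$ for the numbers of cycles and fixed points of $\pi$. Then $|\pi|=d-\mathrm{cyc}(\pi)$ is the least number of swaps with product $\pi$. Logarithms are natural unless a base is shown. For a random permutation $X$ put
$$D(X)=\log d!-H(X),\qquad D(X\mid W)=\log d!-H(X\mid W).$$
Thus $D(X)$ is the KL divergence of $X$ from the uniform law.

### 2.1 Problem Formulation

A *base task* is any distribution $\mathcal D$ of pairs $z=(x,y)$, with image $x\in\mathcal X^d$ and finite pixel and label alphabets. Let $\mathcal D^\tau$ be the law of $(x\circ\tau,y)$.

The tasks share an unknown layout $\sigma$, uniform in $\mathfrak S_d$. Task $i$ has distribution $\mathcal D^{\tau_i}$, where $\tau_i=\sigma\pi_i$. The $\pi_i$ are independent copies of $\pi$, a product of $s$ independent uniform swaps. The meta-learner observes samples $O=(S_1,\dots,S_n)$ of arbitrary sizes from the first $n$ tasks. The new task has permutation $\tau=\tau_{n+1}$ and a sample $S$ of size $m$.

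A method that treats pixel positions symmetrically has the same performance for every $\sigma$. For such a method the randomness of $\sigma$ is immaterial.

### 2.2 The Cost of a New Task

A learner that predicts each example from the preceding ones defines a distribution $q(S\mid O)$. The least possible excess log-loss is
$$R_n=\min_q\ \mathbb E\log\frac{(\mathcal D^\tau)^m(S)}{q(S\mid O)}=I(\tau;S\mid O)=R_0-I(S;O).\tag{1}$$
Here $R_0=I(\tau;S)$ is the cost without training tasks, and the last equality holds because $S$ and $O$ are independent given $\tau$. By the chain rule, $R_n$ is the excess test loss summed over sample sizes $0,\dots,m-1$. When the law of the image is exchangeable, it is the excess cross-entropy of the labels.

The cost also bounds the variational task objective of Amit and Meir. For any likelihood model, prior $P$ and posterior $Q$,
$$\mathbb E_{w\sim Q}\sum_{z\in S}-\log p(z\mid w)+\mathrm{KL}(Q\|P)\ \ge\ -\log\mathbb E_{w\sim P}\prod_{z\in S}p(z\mid w).$$
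So the expected objective is at least $mH(\mathcal D)+R_n$, however $P$ is learned from $O$.

The minimum in (1) allows the learner to know $\mathcal D$. Lower bounds on $R_n$ therefore also hold for learners that must estimate it.

## 3 Lower Bounds for Meta-Learning

### 3.1 A Bound for Every Base Task

Define the *residual fraction*
$$\gamma_n=\frac{H(\tau_{n+1}\mid\tau_1,\dots,\tau_n)}{\log d!}.$$
It depends only on $d$, $s$ and $n$. All proofs are in the supplementary material.

**Theorem 1 (Meta-learning lower bound).** *There is an absolute constant $C$ such that, for every base task, all $d,s,n$ and all sample sizes,*
$$R_n\ \ge\ \gamma_nR_0-Cd(\log d)^{2/3},\tag{2}$$
$$R_n\ \ge\ \frac{\mathbb E|\pi|}{d}\,(R_0-2\log d).\tag{3}$$

The cost $R_0$ can be as large as $\log d!\sim d\log d$. On that scale, (2) is optimal for every $n$. Bound (3) is informative as soon as $R_0>2\log d$, and its constant is asymptotically optimal when there are many tasks.

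The theorem also limits the task-complexity term in the PAC-Bayes bound of Amit and Meir. Let $H_b$ be the binary entropy function.

**Corollary 1 (Task complexity).** *Suppose that the image law is exchangeable and the label is a binary function of the image. Draw $P$ from any hyper-posterior learned from $O$. Let $Q=Q(S,P)$ be the output of any base learner, with expected training error $\bar e$. Then*
$$\mathbb E\,\mathrm{KL}(Q\|P)+mH_b(\bar e)\ \ge\ R_n.$$
*Without training tasks, one can achieve $\bar e=0$ and $\mathbb E\,\mathrm{KL}(Q\|P)=R_0$.*

### 3.2 Entropy of a Product of Permutations

Given $S$, the law of $\tau$ can be essentially arbitrary. We therefore need inequalities that assume nothing about it.

**Theorem 2 (Product inequality).** *Let $X,Y,g$ be independent random elements of $\mathfrak S_d$, with $g$ uniform. Then, for an absolute constant $C$,*
$$D(XgY\mid g)\ \le\ \frac{D(X)\,D(Y)}{\log d!}+Cd(\log d)^{2/3}.$$

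The main term is exact when $X$ is deterministic. It is also sharp for every pair of normalized divergences $\alpha,\beta$. Take $X$ and $Y$ uniform on the subgroups $A$ and $B$ that fix $\alpha d$ and $\beta d$ given points. Then $|AgB|=|A||B|/|A\cap gBg^{-1}|$, which gives $D(XgY\mid g)=(\alpha\beta+o(1))\log d!$.

The proof has three steps. We first sort the coordinates into levels according to how unpredictable they are. We then show that $X'^{-1}X$, for an independent copy $X'$, rarely has many cycles through high levels. Finally, a collision $XgY=X'gY'$ forces $g$ to match the cycles of $Y'Y^{-1}$ with those of $X'^{-1}X$, so a shortage of cycles makes collisions rare.

The second step is the main one. Unpredictability directly controls only fixed points, and we use characters to pass from fixed points to all cycles (Lemma 1).

When $Y$ is conjugation invariant, a different argument gives a much smaller error.

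**Theorem 3 (Invariant noise).** *Let $X$ and $Y$ be independent, and let the law of $Y$ be invariant under conjugation. Then*
$$H(XY)-H(X)\ \ge\ \frac{\mathbb E|Y|}{d}\,\big(\log(d-2)!-H(X)\big).$$

## 4 Meta-Learners That Attain the Bound

The minimum in (1) is attained by adjusting a prior. Take the posterior law of $\sigma$ as the hyper-posterior, and average the laws of $\sigma\pi$ under it.

For equality in the main term of (2), let the base image be $(1,2,\dots,d)$ with some positive probability and blank otherwise, with a constant label. Then $S$ reveals $\tau$ with some probability $p$ and otherwise reveals nothing. Hence $R_0=p\log d!$, and $R_n\to\gamma_nR_0$ as the training samples grow. The coefficient $\gamma_n$ is thus optimal at every value of $R_0/\log d!$.

The same constant governs classification. Call a base task *admissible* if its label is a binary function of the image and the distributions $\mathcal D^\tau$ are all distinct. Give the meta-learner the $n$ training distributions exactly, but not $\mathcal D$. Let $\mathrm{er}^*_n(m)$ be the least expected zero-one error on the new task that it can guarantee over all admissible base tasks.

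**Theorem 4 (Minimax transfer error).** *Fix $n\ge1$ and let $d\to\infty$ with $2s/d\to c\in(0,\infty)$. Uniformly in $m\ge1$,*
$$\mathrm{er}^*_n(m)=\frac{1+o(1)}2\,\min\Big\{1,\ \frac{\gamma_n\log_2d!}{m}\Big\}.$$

## 5 Dependence on the Numbers of Swaps and Tasks

Berestycki & Durrett (2006, Theorem 3) show that if $2s/d\to c$, then $|\pi|/d$ converges in probability to
$$u(c)=1-\sum_{k\ge1}\frac{k^{k-2}}{k!}c^{k-1}e^{-ck},$$
and that $u(c)=c/2$ for $c\le1$. Their walk runs in continuous time. This changes the number of swaps, and hence $|\pi|$, by $o(d)$.

**Proposition 1.** *Fix $n\ge1$ and let $2s/d\to c\in(0,\infty)$. Then $\gamma_1\to u(2c)$. Up to $o(1)$ terms,*
$$u(c)\le\gamma_n\le u(c)+(1-e^{-c})^n,\qquad 1-\gamma_n\le2\big(1-u(c)-e^{-c}\big)+2ne^{-2c}.$$

For large $c$, the last bound is $(2n+O(c))e^{-2c}$, while unlimited tasks save a fraction $1-u(c)\ge e^{-c}$. Obtaining half of that saving therefore takes at least $e^c/4-O(c)$ tasks. The growth observed by Amit and Meir is in this sense unavoidable, and exponential in the number of swaps per pixel.

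The table gives the large-$d$ values at the swap ratios of their experiment, to two decimals.

| $s/d$ | $100/784$ | $200/784$ | $300/784$ |
|---|---|---|---|
| $\gamma_1$ | 0.26 | 0.51 | 0.72 |
| $\gamma_n$ for every $n\ge10$ | 0.13 | 0.26 | 0.38 |

## 6 Discussion and Future Work

Up to the stated error terms, no data set benefits more from transfer than one that reveals its permutation completely. The proof of (2) uses only that the joint law of the $\pi_i$ is invariant under simultaneous conjugation. It therefore also covers drifting sequences of tasks and an unknown number of swaps. Outside learning, Theorem 2 implies that sets $A,B\subseteq\mathfrak S_d$ of sizes $(d!)^a$ and $(d!)^b$ satisfy $|AgB|\ge(d!)^{a+b-ab-o(1)}$ for some $g$.

Three limitations remain. First, the error term makes (2) an asymptotic statement, and (3) is the bound to use at $d=784$. We do not know the optimal error in Theorem 2. Second, the bounds for individual base tasks concern log-loss and task complexity, while for classification error our result is minimax. Third, the baseline $R_0$ already knows the base task up to a permutation, so the comparison does not measure the separate benefit of learning that task.

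## A Supplementary Material

A permutation $\rho$ with $n_j$ cycles of length $j$ has a centralizer of size
$$\prod_jj^{n_j}n_j!\ \le\ \prod_j(jn_j)^{n_j}\ \le\ d^{\mathrm{cyc}(\rho)}.\tag{4}$$
We write $v_A$ for the restriction of a map $v$ to a set $A$.

### A.1 Proof of the Product Inequality

Fix an integer $L\ge2$. All $O(\cdot)$ constants in this proof are absolute. For $a\in[0,1]$ and integers $j\ge1$ define
$$\beta_a=\max\{a,\tfrac12+\tfrac1L\},\qquad\psi_a(j)=\max\{0,\ \beta_a-j(\beta_a-a)\}.$$
The function $\psi_a$ is non-increasing. A measure of mass at most one on injections $V:U\to[d]$, where $U\subseteq[d]$, is *$a$-spread* if every event $\{V_B=v\}$ with $B\subseteq U$ has mass at most $d^{-a|B|}$.

**First step: levels.** We use a multi-level form of the density-restoring decomposition of Göös et al. (2017). For $v$ in the support of $X$, put
$$\imath_v(A)=-\log_d\Pr[X_A=v_A].$$
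Set $A_0=\emptyset$ and $A_L=[d]$. For $i=1,\dots,L-1$, let $A_i$ minimize $\imath_v(A)-\frac iL|A|$ over $A\supseteq A_{i-1}$, breaking ties by a fixed rule. Let $U_i=A_{i+1}\setminus A_i$, and define the level function $a_v$ to equal $i/L$ on $U_i$. Minimality gives
$$\imath_v(A_i\cup B)-\imath_v(A_i)\ge\tfrac iL|B|\qquad(B\subseteq U_i,\ 0\le i\le L-1),\tag{5}$$
$$\imath_v(A_{i+1})-\imath_v(A_i)\le\tfrac{i+1}L|U_i|\qquad(0\le i\le L-2).\tag{6}$$
For $i=0$, (5) is trivial. For the last level, summing over the possible values $A$ of $A_{L-1}$ gives
$$\mathbb E\,d^{\,\imath_X([d])-\imath_X(A_{L-1})-|U_{L-1}|}\le\sum_A\sum_v\Pr[X_A=v_A]\,d^{-(d-|A|)}\le2^d.$$
By Jensen's inequality and (6),
$$H(X)\le\Big(\mathbb E\sum_ta_X(t)+\frac dL\Big)\log d+d.$$
Since $d\log d\le\log d!+d$, it follows that
$$\frac1d\,\mathbb E\sum_t\big(1-a_X(t)\big)\le\frac{D(X)}{d\log d}+\frac1L+\frac2{\log d}.\tag{7}$$

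**Second step: cycles.** Fix a level function $a$. This fixes the sets $A_i$ and $U_i$. For a cycle $\Gamma$ put $a(\Gamma)=\max_{t\in\Gamma}a(t)$, and define
$$\Psi_a(\rho)=\prod_{\text{cycles }\Gamma\text{ of }\rho}d^{\,\psi_{a(\Gamma)}(|\Gamma|)}.$$
Let $X'$ be an independent copy of $X$ and let $\rho=X'^{-1}X$. We claim that
$$\mathbb E\big[\mathbf 1\{a_X=a_{X'}=a\}\,\Psi_a(\rho)\big]\le e^{O(dL^2)}.\tag{8}$$

Call a partial map *good* if it is a restriction of some $v$ with $a_v=a$. Let $M_i$ be the product of the factors of $\Psi_a(\rho)$ over the cycles contained in $A_i$, multiplied by the indicator that $X_{A_i}$ and $X'_{A_i}$ are good. Then $M_i$ is a function of $(X_{A_i},X'_{A_i})$, we have $M_0\le1$, and the left side of (8) is $\mathbb EM_L$.

Condition on $X_{A_i}$ and $X'_{A_i}$. The maps $X_{U_i}$ and $X'_{U_i}$ remain independent. Restrict their conditional laws to the values that give good maps on $A_{i+1}$. The two restricted measures are $(i/L)$-spread. Indeed, an event $\{X_B=v'\}$ of positive restricted mass agrees, together with $X_{A_i}$, with some $v$ having $a_v=a$. Then (5) bounds its conditional probability.

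We next bypass the lower levels. Consider the bijection $\phi=X\circ X'^{-1}:X'(A_i)\to X(A_i)$, which is fixed by the conditioning. For a point $t\notin X(A_i)$, apply $\phi$ for as long as it is defined, and call the result $\alpha(t)$. The iteration ends and $\alpha$ is injective, because $\phi$ is injective and $t$ is outside its range.

For $t\in U_i$, the next point on the $\rho$-cycle of $t$ that lies outside $A_i$ is $X'^{-1}\alpha X(t)$. Put $V=\alpha\circ X_{U_i}$ and $V'=X'_{U_i}$. The cycles $\Gamma$ of $\rho$ with $a(\Gamma)=i/L$ then correspond to the cycles of the partial map $V'^{-1}V$, with lengths $|\Gamma\cap U_i|\le|\Gamma|$.

Composition with $\alpha$ preserves spread, and $\psi_{i/L}$ is non-increasing. Lemma 2 therefore gives
$$\mathbb E[M_{i+1}\mid X_{A_i},X'_{A_i}]\le e^{O(dL)}M_i.$$
Iterating over the $L$ levels proves (8).

**Third step: collisions.** For all $a,b\in[0,1]$ and integers $j\ge1$,
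$$1-j(1-a)(1-b)\le\psi_a(j)+\psi_b(j)+2j/L.\tag{9}$$
To check this, replace $\beta_a$ by $\max\{a,\frac12\}$, and likewise for $b$. Each $\psi$ changes by at most $j/L$, so it suffices to prove (9) for the modified functions without the last term.

- If $a,b\ge\frac12$, the right side is $a+b\ge1$.
- If $a,b\le\frac12$, the right side is at least $1-j(1-a-b)$, and $(1-a)(1-b)\ge1-a-b$.
- Suppose $a\le\frac12\le b$, the remaining case being symmetric. For $j=1$ the claim is $a+b-ab\le a+b$. For $j\ge2$ we have $j(1-a)\ge1$, so the left side is at most $b$.

Now let $a=a_X$, and let $b$ be the level function obtained by applying the first step to $Y^{-1}$. Put $Z=XgY$ and
$$w=\sum_t\big(1-a(g(t))\big)\big(1-b(t)\big).$$
Let $p_g$ be the conditional mass function of $(Z,a,b)$ given $g$. There are at most $L^{2d}$ pairs $(a,b)$. By Jensen's inequality,
$$D(Z\mid g)\le2d\log L+\mathbb E\log\big(d!\,p_g(Z,a,b)\big)\le2d\log L+\mathbb Ew\,\log d+\log T,\tag{10}$$
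where $T=\mathbb E[d!\,p_g(Z,a,b)\,d^{-w}]$.

Introduce independent copies $X',Y'$, and put $\rho=X'^{-1}X$ and $\rho'=Y'Y^{-1}$. The equation $XgY=X'gY'$ is equivalent to $\rho=g\rho'g^{-1}$. Let $E_{a,b}$ be the event that $X,X'$ both have levels $a$ and $Y^{-1},Y'^{-1}$ both have levels $b$. Then
$$T=\sum_{a,b}\mathbb E\Big[\mathbf 1_{E_{a,b}}\sum_{g:\ \rho=g\rho'g^{-1}}d^{-w}\Big].$$
Each $g$ in the inner sum maps the cycles $\Gamma$ of $\rho'$ onto the cycles $g\Gamma$ of $\rho$. Hence
$$\mathrm{cyc}(\rho')-w\le\sum_\Gamma\Big[1-|\Gamma|\big(1-a(g\Gamma)\big)\big(1-b(\Gamma)\big)\Big].$$
By (4) there are at most $d^{\mathrm{cyc}(\rho')}$ such $g$. By (9), the inner sum is therefore at most $d^{2d/L}\Psi_a(\rho)\Psi_b(\rho')$. Applying (8) to $X$ and to $Y^{-1}$ gives
$$\log T\le\frac{2d\log d}L+O(dL^2).$$

Finally, $g$ is uniform and $g,a,b$ are independent. So $\mathbb Ew/d$ is the product of the left sides of (7) for $X$ and for $Y^{-1}$, both of which lie in $[0,1]$. This gives
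$$\mathbb Ew\,\log d\le\frac{D(X)D(Y)}{d\log d}+\frac{2d\log d}L+4d.$$
Substitute these bounds into (10), use $d\log d\ge\log d!$, and take $L=1+\lceil(\log d)^{1/3}\rceil$. ∎

### A.2 Proof of the Inequality for Invariant Noise

We reveal coordinates in a random order, as in Radhakrishnan (1997), but let the order follow the cycles of $Y$. Conditioning on the conjugacy class of $Y$ can only decrease $H(XY)$. We may therefore assume that $Y$ is uniform on one class, with $k$ cycles.

Place $1,\dots,d$ on a circle and cut it into $k$ arcs whose lengths are the cycle lengths. Let $\xi$ send each point to the next one in its arc, and the last point to the first. For a uniform permutation $w=(w_1,\dots,w_d)$ independent of $X$, we may take $Y=w\xi w^{-1}$. Put $Z=XY$ and
$$V_j=X(w_j)=Z(w_{\xi^{-1}(j)}),\qquad e_i=H(V_{i+1}\mid V_1,\dots,V_i,w).$$
The $e_i$ are nonnegative, do not depend on $\xi$, and sum to $H(X)$. Moreover,
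$$H(Z)-H(X)=I(w;Z)=\sum_jI(w_j;Z\mid w_{<j}).$$

Suppose that $j\ge3$ is not the first point of an arc. Then $V_j=Z(w_{j-1})$. Also $\xi^{-1}(i)<j$ for every $i<j$, except possibly $i=1$ and the first point of the arc of $j$. So there is a set $K\subseteq[j-1]$ of size $j-3$ such that $(V_j,V_K)$ is a function of $(Z,w_{<j})$. Hence
$$I(w_j;Z\mid w_{<j})\ge H(V_j\mid V_K,w_{<j})-H(V_j\mid V_K,w_{\le j})\ge\log(d-j+1)-e_{j-3}.$$
Here the first entropy is at least $H(V_j\mid X,w_{<j})=\log(d-j+1)$. The second equals $e_{j-3}$, because $w$ is exchangeable and independent of $X$.

Bound the remaining terms below by zero, and average over the $d$ rotations of the arcs. Each $j$ is the first point of an arc in exactly $k$ rotations. Thus
$$H(Z)-H(X)\ge\frac{d-k}d\sum_{j=3}^d\big(\log(d-j+1)-e_{j-3}\big)\ge\frac{d-k}d\big(\log(d-2)!-H(X)\big).\qquad∎$$

### A.3 Proof of the Meta-Learning Lower Bound

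Since $\sigma$ is uniform, each single $\tau_i$ is uniform and independent of $(\pi_1,\dots,\pi_{n+1})$. The pair $(\tau,S)$ is also independent of this tuple.

**Proof of (2).** Assume $n\ge1$, and put $Y=\tau^{-1}\tau_1$ and $W=(\tau_1^{-1}\tau_i)_{i\le n}$. Both are functions of the $\pi_i$. Hence
$$H(Y\mid W)=H(Y\mid W,\tau_1)=\gamma_n\log d!.$$
The pair $(\tau Y,W)$ is equivalent to $(\tau_1,\dots,\tau_n)$. By data processing,
$$I(S;O)\le I(S;\tau Y,W)=D(\tau Y\mid S,W).$$

Let $g$ be uniform and independent of everything else. The pair $(Y,W)$ has the same law as $(gYg^{-1},gWg^{-1})$. Make this replacement and then condition on $g$, which can only increase $D$. This gives
$$D(\tau Y\mid S,W)\le D(\tau gY\mid S,W,g).$$
Apply Theorem 2 for each value of $(S,W)$. Since $S$ and $W$ are independent,
$$I(S;O)\le\frac{D(\tau\mid S)\,D(Y\mid W)}{\log d!}+Cd(\log d)^{2/3}=(1-\gamma_n)R_0+Cd(\log d)^{2/3}.$$
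Now use (1).

**Proof of (3).** By data processing, $I(S;O)\le I(S;\sigma)$. So (1) gives
$$R_n\ge H(\sigma\mid S)-H(\tau\mid S).$$
Apply Theorem 3 to $\sigma=\tau\pi_{n+1}^{-1}$, conditionally on $S$. It remains to note that $\log(d-2)!-H(\tau\mid S)\ge R_0-2\log d$. ∎

**Proof of Corollary 1.** Write $S=(\mathbf x,\mathbf y)$. The images $\mathbf x$ are independent of $(\tau,O)$, and $\mathbf y$ is a function of $(\mathbf x,\tau)$. Thus $R_n=H(\mathbf y\mid\mathbf x,O)$. The prior $P$ is independent of $S$ given $O$. For $h\sim Q$,
$$\mathbb E\,\mathrm{KL}(Q\|P)\ge I(h;S\mid O,P)\ge I(h;\mathbf y\mid\mathbf x,O,P)\ge R_n-H(\mathbf y\mid\mathbf x,h).$$
The last entropy is at most $mH_b(\bar e)$, by subadditivity and concavity.

For the second claim, let $P$ be the law of the labeling function of $\mathcal D^\tau$ for uniform $\tau$. Let $Q$ be $P$ conditioned on consistency with $S$. Then $\mathbb E\,\mathrm{KL}(Q\|P)=H(\mathbf y\mid\mathbf x)=R_0$. ∎

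### A.4 Proof of Proposition 1

The law $\mu$ of $\pi$ is constant on conjugacy classes. By (4) and the generating function for cycle counts,
$$\mu(\rho)\le\frac{d^{\mathrm{cyc}(\rho)}}{d!}\le e^dd^{-|\rho|},\qquad\sum_\rho d^{-|\rho|}=\prod_{j=0}^{d-1}\Big(1+\frac jd\Big)\le2^d.\tag{11}$$
These bounds give $H(\pi)=\mathbb E|\pi|\log d+O(d)$. Hence $\gamma_\infty:=H(\pi)/\log d!$ tends to $u(c)$. Likewise $\gamma_1\to u(2c)$, since $\tau_1^{-1}\tau_2$ is a product of $2s$ uniform swaps.

Let $\Delta_n=H(\sigma\mid\tau_1,\dots,\tau_n)/\log d!$. Expanding $I(\sigma;\tau_{n+1}\mid\tau_1,\dots,\tau_n)$ in two ways gives
$$\gamma_n-\gamma_\infty=\Delta_n-\Delta_{n+1}.$$
This quantity is nonnegative and non-increasing in $n$. In particular, $\Delta_n\ge1-n(1-\gamma_\infty)$.

If $\pi_i(t)=t$, then $\sigma(t)=\tau_i(t)$. A point is untouched by the $s$ swaps with probability tending to $p=e^{-c}$, and naming all fixed points of $\pi_1,\dots,\pi_n$ costs at most $nd$ bits. Hence $\Delta_n\le(1-p)^n+o(1)$. This proves the first pair of bounds.

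For the last bound, use $(1-p)^{2n}\le1-2np+2n^2p^2$ to get
$$\gamma_n-\gamma_\infty\ge\frac{\Delta_n-\Delta_{2n}}n\ge2p-(1-\gamma_\infty)-2np^2-o(1),$$
and rearrange. ∎

### A.5 Proof of the Minimax Transfer Error

Put $B=\gamma_n\log_2d!$. By Proposition 1, $B=\Theta(d\log d)$.

**First step: upper bound.** By admissibility, the training distributions determine $W=(\tau_1^{-1}\tau_i)_{i\le n}$. Let $P$ be the conditional law of $\alpha=\tau_1^{-1}\tau$ given $W$. Associate with $\alpha$ a labeling function of $(\mathcal D^{\tau_1})^\alpha$. The true $\alpha$ satisfies $\mathbb E\log_2(1/P(\alpha))=B$.

We use randomized halving (Cesa-Bianchi et al., 1997). If a fraction $p$ of the prior mass consistent with the past votes for label $+1$, predict $+1$ with probability $\min\{1,\frac12\log_2\frac1{1-p}\}$. Since $p(1-p)\le\frac14$, the probability of a mistake is at most half the decrease in $\log_2$ of the consistent mass.

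The expected number of mistakes in $m+1$ rounds is therefore at most $B/2$. The predictor obtained after a uniform number of examples in $\{0,\dots,m\}$ has error at most $B/(2(m+1))$. Guessing has error $\frac12$.

**Second step: concentration.** Let $p_k$ be the mass function of $(\tau_1,\dots,\tau_k)$, and put
$$\tilde p_k=\frac{e^{kd}}{d!}\sum_\rho d^{-\sum_{i\le k}|\rho\tau_i|}.$$
By (11), $p_k\le\tilde p_k$, and $\tilde p_k$ has total mass at most $(2e)^{kd}$. So $\log(\tilde p_k/p_k)$ is nonnegative with mean $O(kd)$.

The value of $\log\tilde p_k$ does not depend on $\sigma$. Replacing one of the $ks$ swaps changes it by at most $2\log d$. By the Efron–Stein inequality, its variance is $O(ks\log^2d)$.

Let $\nu$ be the law of $\tau$ given $\tau_1,\dots,\tau_n$. Taking $k=n$ and $k=n+1$ shows that $\log_2(1/\nu(\tau))/B\to1$ in probability.

**Third step: lower bound.** Fix $\varepsilon\in(0,\frac13)$. Choose distinct vectors $v_1,\dots,v_d$ in $\mathcal X=\mathbb F_2^{\lceil\log_2d\rceil}$, and let
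$$f_\tau(x)=(-1)^{\sum_j\langle x_j,v_{\tau(j)}\rangle}.$$
These functions are orthonormal under the uniform law. Let the base image be uniform with probability $\lambda=\min\{1,(1-3\varepsilon)B/m\}$ and zero otherwise, with label $f_{\mathrm{id}}(x)$. This task and its permuted copies are admissible, and $\mathcal D^\tau$ is labeled by $f_\tau$.

Tell the learner which examples came from the uniform component. By Chebyshev's inequality, their number $N$ is at most $(1-2\varepsilon)B$ with probability $1-o(1)$, uniformly in $m$. Condition on this information and on $\tau_1,\dots,\tau_n$. The set $G=\{\tau:\nu(\tau)\le2^{-(1-\varepsilon)B}\}$ has $\mathbb E\nu(G)\to1$ by the second step.

Take uniform images and independent uniform labels as a reference law. The sample has likelihood ratio $\Lambda_\tau=\prod_{j\le N}(1+y^{(j)}f_\tau(x^{(j)}))$. For a uniform test image $x$, the functions $\Lambda_\tau f_\tau(x)$ are orthogonal with squared norm $2^N$. For any prediction $\hat y\in[-1,1]$, the Cauchy–Schwarz inequality gives
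$$\sum_{\tau\in G}\nu(\tau)\,\mathbb E_{\mathrm{ref}}[\hat y\,\Lambda_\tau f_\tau(x)]\le\Big(2^N\sum_{\tau\in G}\nu(\tau)^2\Big)^{1/2}\le2^{-\varepsilon B/2}$$
whenever $N\le(1-2\varepsilon)B$. The error, averaged over $\sigma$, is therefore at least $(1-o(1))\lambda/2$. Let $\varepsilon\to0$. ∎

### A.6 Technical Lemmas

Both lemmas use the integer $L\ge2$ and the notation of Section A.1.

**Lemma 1 (Fixed points control cycles).** *Let $N\le d$, and let $q$ be an integer with $d^{1/2+1/L}\le q\le d$. For $f:\mathfrak S_N\to[0,\infty)$ write $\langle F\rangle_f=\sum_{v,v'}f(v)f(v')F(v'^{-1}v)$. Then*
$$\langle q^{\mathrm{cyc}}\rangle_f\le32^{dL}\,\langle q^{\mathrm{fix}}\rangle_f.$$

*Proof.* We use the following standard facts about power sums $p_j$, Schur functions $s_\lambda$ and irreducible characters $\chi^\lambda$ (Macdonald, 1995, Chapter I). Write $\mathrm{hk}$ for hook length.

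- Frobenius' formula states that $\prod_{\text{cycles }\Gamma\text{ of }\rho}p_{|\Gamma|}=\sum_{\lambda\vdash N}s_\lambda\chi^\lambda(\rho)$.
- Setting every $p_j=q$ gives $s_\lambda(1^q)=\prod_{(i,j)\in\lambda}(q+j-i)/\mathrm{hk}(i,j)$. This is a positive integer if $\lambda$ has at most $q$ rows, and zero otherwise.
- Setting $p_1=t\ge0$ and all other $p_j=0$ makes every skew Schur function nonnegative, and gives $s_\lambda=\prod_{(i,j)\in\lambda}t/\mathrm{hk}(i,j)$.
- When two specializations of the $p_j$ are added, $s_\lambda$ becomes $\sum_\kappa s_\kappa s_{\lambda/\kappa}$, with the two factors evaluated in the respective specializations.

Let $r=\lceil d/q\rceil$. Add the specialization with all $p_j=r$ to the one with $t=2q$. Frobenius' formula gives
$$q^{\mathrm{cyc}}=\sum_\lambda s_\lambda(1^q)\chi^\lambda,\qquad F:=(r+2q)^{\mathrm{fix}}\,r^{\mathrm{cyc}-\mathrm{fix}}=\sum_\lambda b_\lambda\chi^\lambda.$$
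In the sum for $b_\lambda$, keep only the term in which $\kappa$ consists of the first $r$ rows of $\lambda$. The remaining rows form an ordinary diagram with unchanged hook lengths, so
$$b_\lambda\ge\prod_{(i,j)\in\lambda,\ i>r}\frac{2q}{\mathrm{hk}(i,j)}.$$

We compare this with $s_\lambda(1^q)$, and may assume that $\lambda$ has at most $q$ rows. Rows below the $r$th have length at most $N/r\le q$, so $q+j-i\le2q$ there. A row $i\le r$ has $\mathrm{hk}(i,j)\ge\lambda_i-j+1$, and so contributes at most $\binom{q+\lambda_i-1}{\lambda_i}\le2^{q+\lambda_i}$. Since $rq\le2d$, we obtain
$$s_\lambda(1^q)\le8^db_\lambda.$$

Characters are positive definite, so $\langle\chi^\lambda\rangle_f\ge0$. Hence $\langle q^{\mathrm{cyc}}\rangle_f\le8^d\langle F\rangle_f$.

The assumption on $q$ gives $r\le2d/q\le2q^{1-1/L}$. Therefore $F\le4^d(q^{\mathrm{cyc}})^{1-1/L}(q^{\mathrm{fix}})^{1/L}$ pointwise. Because $f\ge0$, Hölder's inequality yields
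$$\langle q^{\mathrm{cyc}}\rangle_f\le32^d\,\langle q^{\mathrm{cyc}}\rangle_f^{1-1/L}\,\langle q^{\mathrm{fix}}\rangle_f^{1/L},$$
which rearranges to the claim. ∎

**Lemma 2 (Cycles of spread injections).** *Let $\nu,\nu'$ be $a$-spread measures on injections $U\to[d]$. Then*
$$\sum_{V,V'}\nu(V)\nu'(V')\prod_{\Gamma}d^{\,\psi_a(|\Gamma|)}\le12^d\,32^{dL},$$
*where $\Gamma$ runs over the cycles of the partial map $V'^{-1}V$ on $U$.*

*Proof.* Put $\beta=\beta_a$ and $q=\lceil d^\beta\rceil$. Let $A$ be the union of the cycles with $\psi_a(|\Gamma|)>0$, and let $A'=V(A)=V'(A)$. The product is at most
$$q^{\mathrm{cyc}(V_A'^{-1}V_A)}\,d^{-(\beta-a)|A|}.$$

There are at most $4^d$ pairs $(A,A')$. Fix one, and for bijections $v:A\to A'$ put $f(v)=\nu\{V_A=v\}$ and $f'(v)=\nu'\{V'_A=v\}$. Identify these bijections with $\mathfrak S_{|A|}$. The function $q^{\mathrm{cyc}}$ is a nonnegative combination of characters, so it is positive definite. By the Cauchy–Schwarz inequality,
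$$\sum_{v,v'}f(v)f'(v')\,q^{\mathrm{cyc}(v'^{-1}v)}\le\langle q^{\mathrm{cyc}}\rangle_f^{1/2}\,\langle q^{\mathrm{cyc}}\rangle_{f'}^{1/2}.$$
Summing over the possible sets $B$ of fixed points and using spread,
$$\langle q^{\mathrm{fix}}\rangle_f\le\sum_{B\subseteq A}q^{|B|}d^{-a|B|}\le(1+2d^{\beta-a})^{|A|}\le3^d\,d^{(\beta-a)|A|}.$$
The same bound holds for $f'$. By Lemma 1, each pair $(A,A')$ contributes at most $3^d\,32^{dL}$. ∎
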